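# Optimal Approximation of Analytic Functions by Tensor Networks with Adjustable Ranks, Sparsity and Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor networks that read the binary digits of their input approximate analytic functions at subexponential rates, but the optimal rates have remained unknown. We determine the cost of accuracy $2^{-m}$ in every dimension $d$. In the standard digit order, dense tensor trains need $\Theta(m^{2d}/(\log m)^{2d-1})$ parameters, whereas sparse ones need $m^{d+o(1)}$. With the best digit order, the dense cost depends on the parity of the dimension: it is $\Theta(m^d)$ for even $d$ and $\Theta(m^{d+1}/(\log m)^d)$ for odd $d$. General trees attain $\Theta(m^d)$ for every $d\ge2$, but need $\Theta(m^2/\log m)$ parameters for $d=1$. The main difficulty in the sparse construction is that every core must read a digit, so no core is free for a change of basis. We overcome it by running a fast Fourier transform while a few digits wait in a buffer. As an application, least squares over sparse tensor trains attains the minimax regression rate for analytic targets up to a factor $(\log n)^{o(1)}$.

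## 1 Introduction

### 1.1 Background

Tensor networks are used as predictors in supervised learning [12, 15] and, viewed as sum-product networks, as a model for studying depth [4]. For functions of continuous variables, a common encoding feeds the network the digits of the input. Fix a degree $p\ge0$. Given a *level* $L$, write $\boldsymbol x\in[0,1)^d$ as
$$
x_\nu=\sum_{k=1}^{L}i_{k,\nu}2^{-k}+2^{-L}y_\nu,\qquad i_{k,\nu}\in\{0,1\},\quad y_\nu\in[0,1).
$$
We call $k$ the *scale* of the digit $i_{k,\nu}$. The *variables* are the $dL$ digits and the remainder $\boldsymbol y$. The feature vector of a digit $i$ is the unit vector $\boldsymbol e_i\in\mathbb R^2$. That of $\boldsymbol y$ lists the $(p+1)^d$ monomials of degree at most $p$ in each coordinate.

A *tensor network* is built on a tree. Each edge $e$ has a rank $r_e$, and each variable is attached to one vertex. The *legs* of a vertex are its edges and its variables, and every vertex has at most three legs. Each vertex holds a real tensor, its *core*, with one index per leg. Contracting all cores and feature vectors gives a function of $\boldsymbol x$.

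A *tensor train* is a path with one variable per vertex. Its value is a product of matrices, each depending on one variable. The train is *standard* if its variables appear in the order
$$
i_{1,1},\dots,i_{1,d},\ i_{2,1},\dots,i_{2,d},\ \dots,\ i_{L,d},\ \boldsymbol y .
$$
Following Ali and Nouy [1, 2], we use three costs:
$$
\mathsf R=\sum_e r_e,\qquad \mathsf D=\text{number of core entries},\qquad \mathsf S=\text{number of nonzero core entries}.
$$

Early work showed that exponentials have rank one in this encoding, and that univariate polynomials have rank at most their degree plus one [6, 8, 13]. Ali and Nouy then developed a systematic approximation theory. Their rates for Besov classes are optimal or nearly so. For univariate analytic functions they obtained error $\exp(-cW^{1/3})$ with $W$ parameters, from which Michel and Nouy [12] derived a learning rate. Lindsey [11] proved by polynomial interpolation that the ranks of an analytic function decay with the scale. Table 1 collects the resulting bounds.

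**Table 1.** Cost of accuracy $2^{-m}$ for analytic functions with standard trains. Starred rows are obtained by summing the cited rank bounds or representations.

| Reference | $d$ | $\mathsf R$ | $\mathsf D$ | $\mathsf S$ |
|---|---|---|---|---|
| [1] | $1$ | $O(m^2)$ | $O(m^3)$ | $O(m^3)$ |
| [11]* | $1$ | $O(m\log m)$ | $O(m^2/\log m)$ | $O(m^2/\log m)$ |
| Exponential sums [8]* | any | $O(m^{d+1})$ | $O(m^{2d+1})$ | $O(m^{d+1})$ |
| **This paper** | $1$ | $\Theta(m\log m)$ | $\Theta(m^2/\log m)$ | $m^{1+o(1)}$ |
| **This paper** | $\ge2$ | $\Theta(m^d/(\log m)^{d-1})$ | $\Theta(m^{2d}/(\log m)^{2d-1})$ | $m^{d+o(1)}$ |

Polynomials reach the same accuracy with $O(m^d)$ coefficients, so all earlier parameter bounds lose a power of $m$. To our knowledge, it has not been determined whether this loss is necessary. Other digit orders and trees have been compared numerically [16, 19], but their optimal costs for analytic functions have also remained unknown. We answer both questions.

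### 1.2 Main Results

For $\rho>1$, let $\mathcal E_\rho\subset\mathbb C$ be the open Bernstein ellipse of parameter $\rho$ with foci $0$ and $1$. Let $\mathcal A(\rho,M)$ consist of the real functions on $[0,1]^d$ that extend holomorphically to $\mathcal E_\rho^d$ with modulus at most $M$, where $M>0$. Throughout, $m$ is a sufficiently large integer.

**Table 2.** Optimal costs. Within each row, the level, ranks and any free digit order or tree may depend on the target.

| | Networks | Cost | Order |
|---|---|---|---|
| (a) | standard trains | $\mathsf R$ | $m\log m$ if $d=1$; $\ m^d/(\log m)^{d-1}$ if $d\ge2$ |
| (b) | standard trains | $\mathsf D$ | $m^{2d}/(\log m)^{2d-1}$ |
| (c) | all trains | $\mathsf D$ | $m^d$ if $d$ is even; $\ m^{d+1}/(\log m)^d$ if $d$ is odd |
| (d) | all trees | $\mathsf D$ | $m^2/\log m$ if $d=1$; $\ m^d$ if $d\ge2$ |
| (e) | all trains | $\mathsf S$ | $m\log m$ if $d=1$; $\ m^d$ if $d\ge2$ |

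**Theorem 1.** *Let $f\in\mathcal A(\rho,M)$. For each row of Table 2, there is a network $\varphi$ of the stated kind, with cost at most a constant times the stated order, such that*
$$
|f(\boldsymbol x)-\varphi(\boldsymbol x)|\le2^{-m}\qquad\text{for all }\boldsymbol x\in[0,1)^d .
$$
*The same accuracy is attained by a standard train with $\mathsf S\le m^d\,2^{C\sqrt{\log m}}$.*

For $d=1$, a standard train with $W$ nonzero parameters therefore has error $\exp(-W^{1-o(1)})$. The exponent of $W$ is $1/3$ in [1], and the ranks of [11] give $1/2$. The matching lower bounds hold already in $L^1$, and hence in every $L^q$ with $1\le q\le\infty$.

**Theorem 2.** *For each row of Table 2, there is $f\in\mathcal A(\rho,M)$ such that every network $\varphi$ of the stated kind with $\|f-\varphi\|_{L^1}\le2^{-m}$ has cost at least a positive constant times the stated order. In rows (a) and (b), and in all rows when $d=1$, one can take the fixed function*
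$$
f_*(\boldsymbol x)=M\prod_{\nu=1}^d\frac1{a+x_\nu},\qquad a:=1+2\sup_{z\in\mathcal E_\rho}|z| .
$$

The lower bound in row (e) applies to standard trains, so their optimal sparse cost is $m^{d+o(1)}$. For this cost we determine the exponent, but not the exact order.

Our contributions are as follows.

- We prove that dense standard trains need nearly the square of the number of polynomial coefficients, and that sparsity removes this loss.
- We determine the best dense cost over all digit orders and over all trees. Branching improves on every train precisely when $d$ is odd and at least three.
- We derive regression bounds within a factor $(\log n)^{o(1)}$ of the minimax rate (Theorem 3).

### 1.3 Notations

- $[N]=\{1,\dots,N\}$ and $[N]_0=\{0,\dots,N-1\}$. We write $\log$ for the base-two logarithm.
- Positive constants $c,C$ depend only on $d,p,\rho,M$ and, in Section 3, the noise level. The same holds for the constants in $\lesssim$, $\gtrsim$, $O$ and $\Theta$.
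- For a vector, $\|\cdot\|_\infty$ is the maximum norm. For a matrix, it is the largest absolute row sum.
- $\otimes$ is the Kronecker product, and $\boldsymbol I$ is an identity matrix of the appropriate size.

### 1.4 Organization of This Paper

Section 2 proves Theorems 1 and 2. Section 3 treats nonparametric regression, and Section 4 discusses the remaining questions.

## 2 Proofs of Approximation Results

We represent the target by coefficients in a basis of exponentials. Reading a digit then acts diagonally, as in [8]. After $k$ scales the unread part of each coordinate is smaller than $2^{-k}$, so about $m/k$ exponentials per coordinate suffice. This is the rank decay found in [11]. To obtain sparse cores, we change the basis only when $k$ doubles, and factor each change into sparse matrices.

Subsections 2.1 and 2.2 construct the approximant. Subsections 2.3 and 2.4 realize it by dense and sparse networks. Subsection 2.5 proves the lower bounds.

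### 2.1 Exponential Sums

**Lemma 1.** *There is a power of two $N=2^J$, with $m\le N\le Cm$, such that every $f\in\mathcal A(\rho,M)$ has real coefficients $c_{\boldsymbol j}$, $\boldsymbol j\in[N]_0^d$, satisfying*
$$
\sum_{\boldsymbol j}|c_{\boldsymbol j}|\le C^N,\qquad \sup_{\boldsymbol x\in[0,1]^d}\Big|f(\boldsymbol x)-\sum_{\boldsymbol j}c_{\boldsymbol j}e^{\boldsymbol j\cdot\boldsymbol x}\Big|\le2^{-m-1}.
$$

*Proof.* The function $f(\ln z_1,\dots,\ln z_d)$ is holomorphic and bounded by $M$ on a product of Bernstein ellipses around $[1,e]$. Their parameter $\rho'>1$ depends only on $\rho$. By Cauchy's estimate, its tensor Chebyshev coefficients are at most $2^dM(\rho')^{-(j_1+\dots+j_d)}$ in modulus. Truncation to $[N]_0^d$ has error at most $C(\rho')^{-N}$.

By the three-term recurrence, the monomial coefficients of the shifted Chebyshev polynomial of degree $j$ have absolute sum at most $C^j$. Substitute $z_\nu=e^{x_\nu}$, and take $N$ to be the least power of two above a large enough multiple of $m$. ∎

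Write $\boldsymbol E_R(t)$ for the column vector $(e^{jt})_{j\in[R]_0}$. Let $\ell_0,\dots,\ell_{R-1}$ be the Lagrange polynomials for the nodes $0,\dots,R-1$, and define
$$
\boldsymbol P_R=(\ell_i(j))_{j\in[2R]_0,\ i\in[R]_0}\in\mathbb R^{2R\times R}.
$$
On short intervals, this matrix halves the number of exponentials.

**Lemma 2.** *We have $\|\boldsymbol P_R\|_\infty\le3^{2R}$ and, for $t\in[0,1]$,*
$$
\|\boldsymbol E_{2R}(t)-\boldsymbol P_R\boldsymbol E_R(t)\|_\infty\le(2e)^{2R}t^R .
$$

*Proof.* The rows with $j<R$ are unit vectors and give no error. For $j\ge R$,
$$
|\ell_i(j)|=\binom ji\binom{j-i-1}{R-i-1}\le\binom ji2^{j-i},
$$
so the row sum is at most $3^j$. The interpolation remainder of $\lambda\mapsto e^{\lambda t}$ at $\lambda=j$ equals $\binom jR t^Re^{\xi t}$ for some $\xi\in[0,2R]$. ∎

It is known that extrapolation from consecutive integers reduces to a convolution [3]. This gives a sparse factorization.

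**Lemma 3.** *If $R$ is a power of two, then $\boldsymbol P_R$ is a product of $2\log(2R)+3$ real matrices. Each has at most $5R$ rows and columns, and at most four nonzero entries per row.*

*Proof.* Put $w(\lambda)=\prod_{i<R}(\lambda-i)$. For a row vector $\boldsymbol v$,
$$
(\boldsymbol v\boldsymbol P_R)_i=v_i+\frac1{w'(i)}\sum_{j=R}^{2R-1}\frac{w(j)v_j}{j-i}.
$$
Here $1\le j-i\le2R-1$. The sums are therefore entries of the product of $(w(j)v_j)_{j\in[2R]_0}$ with a circulant matrix of size $2R$.

A circulant is the product of a Fourier matrix, a diagonal matrix and an inverse Fourier matrix. By the fast Fourier transform [5], each Fourier matrix is a product of $\log(2R)$ complex matrices with two nonzero entries per row. In real coordinates, these have size $4R$ and at most four nonzero entries per row.

Carry $v_0,\dots,v_{R-1}$ alongside in an identity block. One initial factor applies the weights $w(j)$. One final factor takes real parts, divides by $w'(i)$ and adds $v_i$. ∎

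### 2.2 A Basic Tensor Train

Let $A\ge9$ be an integer. Set $L=2AN$ and $R_h=N/2^h$ for $0\le h\le J$. Divide the scales into blocks: block $0$ is $1\le k\le2A$, and block $h\ge1$ is $A2^h<k\le A2^{h+1}$. For $k$ in block $h$, define
$$
\boldsymbol D_k(i)=\operatorname{diag}\big(e^{ji2^{-k}}\big)_{j\in[R_h]_0},\qquad
\boldsymbol G_k(i)=\begin{cases}\boldsymbol P_{R_h}\boldsymbol D_k(i),&h\ge1\text{ and }k=A2^h+1,\\ \boldsymbol D_k(i),&\text{otherwise},\end{cases}
$$
where $i\in\{0,1\}$. Since $R_h\le2AN/k$, both dimensions of $\boldsymbol G_k$ are at most $4AN/k$. For $x\in[0,1)$ with digits $i_1,i_2,\dots$, put
$$
\boldsymbol g(x)=\boldsymbol G_1(i_1)\cdots\boldsymbol G_L(i_L)\in\mathbb R^N .
$$

**Lemma 4.** *For all $x\in[0,1)$, we have $\|\boldsymbol g(x)-\boldsymbol E_N(x)\|_\infty\le2^{(9-A)N}$.*

*Proof.* Let $\boldsymbol\Delta_h$ be the product of the matrices $\boldsymbol D_k(i_k)$ in block $h$. Put $t_0=x$ and $t_h=\sum_{k>A2^h}i_k2^{-k}$ for $h\ge1$. Then $\boldsymbol E_{R_h}(t_h)=\boldsymbol\Delta_h\boldsymbol E_{R_h}(t_{h+1})$, while $\boldsymbol\Delta_J=1$ and $\boldsymbol E_{R_J}=1$. Telescoping gives
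$$
\boldsymbol E_N(x)-\boldsymbol g(x)=\sum_{h=1}^J\boldsymbol\Delta_0\boldsymbol P_{R_1}\boldsymbol\Delta_1\cdots\boldsymbol P_{R_{h-1}}\boldsymbol\Delta_{h-1}\big(\boldsymbol E_{2R_h}(t_h)-\boldsymbol P_{R_h}\boldsymbol E_{R_h}(t_h)\big).
$$
In each term, the norms of the diagonal factors have product at most $e^N$. Since $\sum_{h\ge1}R_h<N$, the norms of the factors $\boldsymbol P$ have product at most $3^{2N}$. By Lemma 2 and $t_h\le2^{-A2^h}$, the last factor has norm at most $(2e)^N2^{-AN}$. Finally, $J(18e^2)^N\le2^{9N}$. ∎

Every network in Theorem 1 will compute the function
$$
\varphi(\boldsymbol x)=\sum_{\boldsymbol j\in[N]_0^d}c_{\boldsymbol j}\prod_{\nu=1}^dg_{j_\nu}(x_\nu).\tag{1}
$$
By Lemmas 1 and 4, there is a constant integer $A_0\ge9$ such that, for every $A\ge A_0$,
$$
|f-\varphi|\le2^{-m-1}+C^Nd\,(e^N+1)^{d-1}2^{(9-A)N}\le2^{-m}.
$$
It remains to realize (1) at the stated costs. Unless specified otherwise, $A=A_0$. The remainder $\boldsymbol y$ is attached at an end through an edge of rank one, with a core that selects the constant monomial.

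For a set $B$ of $u\ge1$ coordinates, define the *chain of $B$* as follows. It reads the digits of these coordinates scale by scale. At the digit $i_{k,\nu}$ it applies $\boldsymbol I\otimes\boldsymbol G_k(i_{k,\nu})\otimes\boldsymbol I$, acting on the factor that belongs to $\nu$. The product of these matrices is the column vector $\bigotimes_{\nu\in B}\boldsymbol g(x_\nu)$. Reversing their order and transposing gives the corresponding row vector.

At scale $k$, both dimensions of each matrix are at most $(4AN/k)^u$. The number of core entries at scales $k\ge k_0$ is therefore at most
$$
C\sum_{k\ge k_0}(m/k)^{2u}\lesssim m^{2u}k_0^{1-2u}.\tag{2}
$$

### 2.3 Proof of Theorem 1: Rows (a)–(d)

A core $\boldsymbol I\otimes\boldsymbol e_i^\top$ *stores* a digit: it maps a row vector $\boldsymbol v$ to $\boldsymbol v\otimes\boldsymbol e_i^\top$. Any consecutive cores $\boldsymbol H_1(i_1),\dots,\boldsymbol H_t(i_t)$ can be replaced by $t-1$ storing cores and one final core. The row of that final core indexed by $(\alpha,i_1,\dots,i_{t-1})$ is row $\alpha$ of $\boldsymbol H_1(i_1)\cdots\boldsymbol H_t(i_t)$.

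Put $k_0=\lfloor(\log m)/(2d)\rfloor$. Storing the first $k_0$ scales multiplies the incoming rank by at most $\sqrt m$.

**Rows (a) and (b).** Take the chain of $[d]$ and absorb the row vector $(c_{\boldsymbol j})$ into its first core. Apply the replacement above to the first $k_0$ scales. The $O(\log m)$ new matrices have both dimensions $O((m/\log m)^d)$. Hence
$$
\mathsf R\lesssim\frac{m^d}{(\log m)^{d-1}}+\sum_{k=k_0}^{L}\Big(\frac mk\Big)^d,
\qquad
\mathsf D\lesssim\frac{m^{2d}}{(\log m)^{2d-1}},
$$
where the second bound uses (2). Since $L\lesssim m$, both rows follow.

**Row (c).** The case $d=1$ is row (b). For $d\ge2$, put $u=\lceil d/2\rceil$. Take the reversed chain of $d-u$ coordinates, followed by the chain of the other $u$. Absorb the $N^{d-u}\times N^u$ matrix $(c_{\boldsymbol j})$ into the first core of the second chain. For even $d$, (2) gives $\mathsf D\lesssim m^d$.

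For odd $d=2u-1$, also apply the replacement to the first $k_0$ scales of the second chain. The new ranks are at most $N^{u-1}\sqrt m\lesssim(m/\log m)^u$. Thus
$$
\mathsf D\lesssim m^{2u-2}+\frac{m^{2u}}{(\log m)^{2u-1}}\lesssim\frac{m^{d+1}}{(\log m)^d}.
$$

**Row (d).** Only odd $d\ge3$ remains. Split the coordinates into sets of sizes $(d-1)/2$, $(d-1)/2$ and $1$. Join their three chains at a new vertex with core $(c_{\boldsymbol j})$. By (2), $\mathsf D\lesssim m^{d-1}+m^2+m^d\lesssim m^d$. ∎

### 2.4 Proof of Theorem 1: Sparse Networks

**Row (e), $d\ge2$.** For $\nu=1,\dots,d-1$ in turn, read the digits of $x_\nu$ from fine to coarse, using the cores $\boldsymbol I_{N^{\nu-1}}\otimes\boldsymbol G_k^\top$. By (2), this takes $O(N^{\nu+1})$ nonzero entries for coordinate $\nu$. The result is the row vector $\bigotimes_{\nu<d}\boldsymbol g(x_\nu)^\top$. Finish with the chain of $\{d\}$, absorbing the $N^{d-1}\times N$ coefficient matrix into its first core. The total is $O(m^d)$.

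**Row (e), $d=1$.** Factor each $\boldsymbol P_{R_h}$ by Lemma 3, and give every factor its own core. Attach to each such core a new digit of scale greater than $L$, on which the core does not depend. Raise the level accordingly. The coefficient vector is absorbed into the first core. Then
$$
\mathsf S\lesssim\sum_{k=1}^{L}\frac Nk+\sum_{h=1}^{J}R_hJ\lesssim m\log m .
$$

**Standard trains.** Here the digits cannot be moved, so we store those that arrive during a change of basis. Put $\sigma=\lceil\sqrt{2J+3}\rceil$ and $A=\max\{A_0,\sigma\}$. Every block then has at least $\sigma$ scales.

Group the factors in Lemma 3, adding identities if necessary, to obtain
$$
\boldsymbol P_{R_h}=\boldsymbol Q_1\cdots\boldsymbol Q_\sigma .
$$
Each $\boldsymbol Q_t$ is a product of at most $\sigma$ factors, so it has at most $4^\sigma$ nonzero entries per row.

Let $b=A2^h$, and let $i_1,\dots,i_\sigma$ denote the first $\sigma$ digits of block $h\ge1$. Replace their matrices as follows.

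- For $t<\sigma$, use $\boldsymbol Q_t\otimes\boldsymbol I_{2^{t-1}}\otimes\boldsymbol e_{i_t}^\top$. This applies $\boldsymbol Q_t$ and stores $i_t$.
- For $t=\sigma$, use the matrix whose row $(\alpha,i_1,\dots,i_{\sigma-1})$ is row $\alpha$ of $\boldsymbol Q_\sigma\boldsymbol D_{b+1}(i_1)\cdots\boldsymbol D_{b+\sigma}(i_\sigma)$.

Their product is $\boldsymbol P_{R_h}\boldsymbol D_{b+1}(i_1)\cdots\boldsymbol D_{b+\sigma}(i_\sigma)$, so $\boldsymbol g$ is unchanged. Because the matrices $\boldsymbol D_k$ are diagonal, every new matrix has at most $4^\sigma$ nonzero entries per row. At scale $k$, both dimensions are at most $10\cdot2^\sigma AN/k$.

Form the chain of $[d]$ from these matrices. Taking Kronecker products with identities preserves the number of nonzero entries per row. Absorbing $(c_{\boldsymbol j})$ into the first, diagonal core costs at most $2N^d$ entries. Therefore
$$
\mathsf S\lesssim4^\sigma\sum_{k=1}^{L}\Big(\frac{2^\sigma AN}{k}\Big)^d\le m^d\,2^{C\sqrt{\log m}}.
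$$
This completes the proof of Theorem 1. ∎

### 2.5 Proof of Theorem 2

We use two arguments. A counting argument gives the bound $m^d$ for every tree. Estimates for Cauchy matrices give the remaining bounds.

#### A counting bound

**Proposition 1** (Warren [18]). *If $U\ge W$, then $U$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables take at most $(4e\Delta U/W)^W$ sign vectors in $\{-1,1\}^U$.*

**Lemma 5.** *For $W\ge2$, the functions computed by networks with $\mathsf S\le W$ lie in a union of at most $W^{CW}$ families $\{\varphi_{\boldsymbol\theta}:\boldsymbol\theta\in\mathbb R^W\}$. In each family, $\varphi_{\boldsymbol\theta}$ is a polynomial of degree at most $W$ in $\boldsymbol\theta$, whose coefficients are piecewise polynomial functions of $\boldsymbol x$.*

*Proof.* If the function is nonzero, every core has a nonzero entry. There are thus at most $W$ vertices and $3W$ variables. After deleting edge indices that occur in no nonzero entry, all ranks are at most $W$. There are at most $W^{CW}$ choices of the level, tree, placement of variables, ranks and positions of nonzero entries. For each choice, the contraction is multilinear in the cores. ∎

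**Lemma 6.** *For some $f\in\mathcal A(\rho,M)$, every network with $\|f-\varphi\|_{L^1}\le2^{-m}$ satisfies $\mathsf D\ge\mathsf S\gtrsim m^d$.*

*Proof.* We apply Warren's method to a Legendre packing similar to the one in [9, Theorem 4]. Let $\Lambda_{\boldsymbol j}$ be the orthonormal tensor Legendre polynomials on $[0,1]^d$. Put $H=\lfloor cm\rfloor$ and $Q=2^{\lfloor m/4\rfloor}$. For $\boldsymbol j\in[H]_0^d$, we have $|\Lambda_{\boldsymbol j}|\le(2H)^{d/2}$ on the cube and $|\Lambda_{\boldsymbol j}|\le C^H$ on $\mathcal E_\rho^d$. If $c$ is small, all $Q^{H^d}$ functions
$$
f_{\boldsymbol b}=2^{-m/2}\sum_{\boldsymbol j\in[H]_0^d}b_{\boldsymbol j}\Lambda_{\boldsymbol j},\qquad b_{\boldsymbol j}\in[Q],
$$
belong to $\mathcal A(\rho,M)$.

If $\|f_{\boldsymbol b}-\varphi\|_{L^1}\le2^{-m}$, then $|2^{m/2}\langle\varphi,\Lambda_{\boldsymbol j}\rangle-b_{\boldsymbol j}|<1/2$. The $H^dQ$ numbers
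$$
2^{m/2}\langle\varphi,\Lambda_{\boldsymbol j}\rangle-q-\tfrac12,\qquad q\in[Q],
$$
are then nonzero, and their signs determine $\boldsymbol b$.

Suppose that $W=\lfloor H^d/2\rfloor$ nonzero entries suffice for every $\boldsymbol b$. Lemma 5 and Proposition 1 give
$$
Q^{H^d}\le W^{CW}(4eH^dQ)^W\le(m^CQ)^{H^d/2}.
$$
Thus $Q\le m^C$, which fails for large $m$. ∎

This proves every lower bound of order $m^d$ in Table 2.

#### Ranks at cuts

A *cut of order $K$* divides the $dK$ digits of scales $1,\dots,K$ into a left set and a right set. Write $\boldsymbol x=\boldsymbol z+2^{-K}\boldsymbol w$, where $\boldsymbol z$ is determined by these digits and $\boldsymbol w\in[0,1)^d$. For fixed $\boldsymbol w$, the values $\varphi(\boldsymbol x)$ form a matrix indexed by the left and right digits. The *rank of $\varphi$ at the cut* is the largest rank of this matrix over all $\boldsymbol w$.

This rank is subadditive in $\varphi$. Two further facts follow from the definitions.

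- **(F1)** In a network of level $L\ge K$, each edge $e$ induces a cut of order $K$. The rank there is at most $r_e$. It is also at most the number of nonzero entries in either adjacent core.
- **(F2)** Suppose that $L\le k$. At the cut of order $2k$ with scales $1,\dots,k$ on the left, the rank is at most $(p+1)^d$. Indeed, on each dyadic cube of side $2^{-k}$, the function is a polynomial of degree at most $p$ in each coordinate.

For a partition $\pi$ of $[d]$ into sets of size one or two, define
$$
f_\pi(\boldsymbol x)=\prod_{B\in\pi}\Big(a+\sum_{\nu\in B}x_\nu\Big)^{-1}.
$$
By the choice of $a$, we have $|f_\pi|\le1$ on $\mathcal E_\rho^d$. The partition into singletons gives $f_*/M$.

**Lemma 7.** *There is $c_0\in(0,1)$ with the following property. Let $K,R$ be positive integers with $KR\le c_0m$, and fix a cut of order $K$. Suppose that each $B\in\pi$ contains a coordinate with at least $\log R$ left digits and a coordinate, possibly the same one, with at least $\log R$ right digits. If $\|f_\pi-\varphi\|_{L^1}\le2^{-m/2}$, then $\varphi$ has rank at least $R^{|\pi|}$ at the cut.*

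*Proof.* By averaging, there is a $\boldsymbol w$ with
$$
\sum_{\boldsymbol z}|f_\pi-\varphi|(\boldsymbol z+2^{-K}\boldsymbol w)\le2^{dK-m/2}.
$$
For each $B$, choose $R$ patterns of the left digits of its first coordinate named in the hypothesis, and $R$ patterns of the right digits of its second. Set all other digits of scale at most $K$ to zero. Let $\boldsymbol F$ and $\boldsymbol\Phi$ be the resulting square matrices of values of $f_\pi$ and $\varphi$.

The matrix $\boldsymbol F$ is a Kronecker product of $|\pi|$ Cauchy matrices $(1/(u_i+v_j))_{i,j\in[R]}$. In each of them $1\le u_i+v_j\le a+2$. Distinct $u_i$ differ by at least $2^{-K}$, and so do distinct $v_j$. By the classical inversion formula [14], the entries of the inverse have moduli
$$
\frac{\prod_{l}(u_i+v_l)(u_l+v_j)}{(u_i+v_j)\prod_{l\ne i}|u_i-u_l|\prod_{l\ne j}|v_j-v_l|}\le\big((a+2)2^K\big)^{2R}.
$$
Hence $\|\boldsymbol F^{-1}\|_\infty\le2^{CKR}$. Also $\|\boldsymbol F-\boldsymbol\Phi\|_\infty\le R^d2^{dK-m/2}$. For small $c_0$ the product of these two norms is less than one, so $\boldsymbol\Phi$ is invertible. ∎

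In the next three paragraphs, $\varphi$ is a network with $\|f_*-\varphi\|_{L^1}\le2^{-m}$. Lemma 7 applies to $\varphi/M$. Taking $k=\max\{L,p+2\}$ and $R=p+2$, and comparing with (F2), shows that
$$
L\ge c_1m,\qquad c_1:=\frac{c_0}{2(p+2)}.
$$
Put $s=\lceil\log m\rceil$. For integers $k$ with $s\le k\le c_1m/3$, define
$$
R(k)=\Big\lfloor\frac{c_0m}{3k}\Big\rfloor,\qquad\text{so that}\qquad \frac mk\lesssim R(k)\le2^k,\quad 3k\le L.\tag{3}
$$

**Rows (a) and (b).** Let $k$ be as in (3), and consider the two edges at the core of $i_{k+1,1}$. Each induces a cut of order $3k$ with at least $k$ digits of every coordinate on both sides. By Lemma 7 and (F1), both ranks are at least $R(k)^d$. Thus
$$
\mathsf R\gtrsim\sum_{s\le k\le c_1m/3}(m/k)^d,\qquad
\mathsf D\gtrsim\sum_{s\le k\le c_1m/3}(m/k)^{2d}.
$$
These sums have the stated orders.

**Row (e), $d=1$.** Let $k$ be as in (3). List the digits of scales $1,\dots,3k$ in the order in which the train reads them. The edge after each of the middle $k$ has at least $k$ listed digits on both sides. By Lemma 7 and (F1), each of these $k$ cores has at least $R(k)$ nonzero entries. So the $k$-th largest number of nonzero entries in a core is at least $R(k)$. Summing over $k$ gives $\mathsf S\gtrsim m\log m$.

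**Row (d), $d=1$.** Mark the digits of scales $1,\dots,6s$, and let $R=\lfloor c_0m/(6s)\rfloor$. For large $m$ we have $s\le R\le2^s$. Call an edge *heavy* if it has at least $s$ marked digits on each side. By Lemma 7, heavy edges have rank at least $R$.

Say that a leg of a vertex *carries* the marked digits reached through it. A heavy edge exists. Otherwise, orient every edge away from its side with fewer than $s$ marks. At a sink, each of the at most three legs carries fewer than $s$ marks, although there are $6s$ in total.

Every edge between two heavy edges is heavy, so the heavy edges form a subtree. If three of them meet at a vertex, then $\mathsf D\ge R^3\ge sR^2$. Otherwise they form a path, and each leg leaving this path carries fewer than $s$ marks. The two end vertices have at most four such legs. The third legs of the inner vertices therefore carry at least $2s$ marks in total.

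A third leg carrying $t\ge1$ marks has dimension at least $\min\{2^t,R\}\ge t$. This follows from Lemma 7 for an edge, and is immediate for a digit. Its core then has at least $tR^2$ entries. In both cases,
$$
\mathsf D\ge sR^2\gtrsim m^2/\log m .
$$

#### Trains in odd dimension

It remains to prove row (c) for $d=2u-1\ge3$, since the case $d=1$ follows from row (d). Keep $s$ and $R=\lfloor c_0m/(6s)\rfloor$ as above.

Call a cut of order $K\in[2s,6s]$ *balanced* if at least $u$ coordinates have $s$ or more left digits, and at least $u$ coordinates have $s$ or more right digits. Every coordinate has at least one of these two properties. At most $u-1$ have only the first, and at most $u-1$ have only the second. We can therefore split $[d]$ into one coordinate with both properties, $u-1$ with the first, and $u-1$ with the second. Pairing the last two groups gives a partition $\pi$, with $|\pi|=u$, to which Lemma 7 applies.

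We need one target that is hard at all balanced cuts.

**Lemma 8.** *There is $f\in\mathcal A(\rho,M)$ such that every $\varphi$ with $\|f-\varphi\|_{L^1}\le2^{-m}$ has rank at least $R^u/2$ at every balanced cut.*

*Proof.* Let $\Pi$ be the set of partitions of $[d]$ into one singleton and $u-1$ pairs. The number $T=2^{6sd+1}\le m^C$ exceeds the number of balanced cuts. For $\boldsymbol\theta\in[T]^\Pi$, put
$$
f^{\boldsymbol\theta}=\frac M{T|\Pi|}\sum_{\pi\in\Pi}\theta_\pi f_\pi\in\mathcal A(\rho,M).
$$
Suppose that each $f^{\boldsymbol\theta}$ has an approximant $\varphi^{\boldsymbol\theta}$ of rank less than $R^u/2$ at some balanced cut. One cut then serves more than $T^{|\Pi|-1}$ vectors $\boldsymbol\theta$. Let $\pi$ be a partition associated with this cut. Two of these vectors, $\boldsymbol\theta$ and $\boldsymbol\theta'$, differ only in coordinate $\pi$. The function
$$
\frac{T|\Pi|}{M(\theta_\pi-\theta'_\pi)}\big(\varphi^{\boldsymbol\theta}-\varphi^{\boldsymbol\theta'}\big)
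$$
has rank less than $R^u$ at the cut. Its $L^1$ distance from $f_\pi$ is at most $2T|\Pi|2^{-m}/M\le2^{-m/2}$. This contradicts Lemma 7. ∎

Consider a train that approximates this $f$. Its level exceeds $3s$, since otherwise (F2) with $k=3s$ would contradict Lemma 8. Mark the digits of scales $1,\dots,3s$.

Let $\alpha_\nu$ and $\beta_\nu$ be the positions at which the train reads its $s$-th and $(2s+1)$-th marked digit of $x_\nu$. Let $\alpha$ and $\beta$ be the medians of these two lists of $d$ numbers. Since $\beta_\nu\ge\alpha_\nu+s+1$ for every $\nu$, we have $\beta\ge\alpha+s+1$.

For $\alpha\le t<\beta$, the edge after position $t$ induces a balanced cut of order $3s$. So at least $s$ cores have two edges of rank at least $R^u/2$, and
$$
\mathsf D\ge\frac{sR^{2u}}4\gtrsim\frac{m^{d+1}}{(\log m)^d}.
$$
This completes the proof of Theorem 2. ∎

## 3 Nonparametric Regression

Suppose that we observe
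$$
Y_i=f_0(\boldsymbol X_i)+\xi_i,\qquad i\in[n],
$$
where $f_0\in\mathcal A(\rho,M)$. The $\boldsymbol X_i$ are i.i.d. with an arbitrary law $\mu$ on $[0,1)^d$. The $\xi_i$ are i.i.d. centered Gaussian variables of fixed positive variance, independent of the inputs.

Given a class of networks, let $\mathcal F$ be the set of their functions that are bounded in modulus by $M+1$. Let $\widehat f_n\in\mathcal F$ be a measurable estimator that minimizes $\sum_i(\varphi(\boldsymbol X_i)-Y_i)^2$ over $\mathcal F$ up to an additive error of one. Write
$$
\mathrm{Risk}=\mathbb E\|\widehat f_n-f_0\|_{L^2(\mu)}^2 .
$$

**Theorem 3.** *Let $n$ be sufficiently large. In each case below, use all networks of the stated kind whose cost is within the bound of Theorem 1 for $m=\lceil\log n\rceil$.*

*(I) For standard trains with cost $\mathsf D$,*
$$
\mathrm{Risk}\lesssim\frac{(\log n)^{2d}}{n\,(\log\log n)^{2d-2}}.
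$$

*(II) For standard trains with cost $\mathsf S$,*
$$
\mathrm{Risk}\lesssim\frac{(\log n)^d\,2^{C\sqrt{\log\log n}}}{n}.
$$

*(III) For $d\ge2$ and arbitrary trees with cost $\mathsf D$,*
$$
\mathrm{Risk}\lesssim\frac{(\log n)^d\log\log n}{n}.
$$

If $\mu$ has a density bounded above and away from zero, the minimax risk is of order $(\log n)^d/n$ [9, Theorem 4]. Cases (II) and (III) therefore have the optimal power of $\log n$. For $d=1$, Michel and Nouy [12, Theorem 6.9] state the rate $(\log n)^{5/2}/n$, up to further logarithmic terms. Their estimator is adaptive, whereas ours uses $\rho$ and $M$.

A global covering bound would cost another factor $\log n$. We use a local bound that does not depend on $n$. Related covering estimates for polynomial images appear in [20].

**Lemma 9.** *Fix $n$ inputs, and let $V\subset\mathbb R^n$ be the set of value vectors of networks with $\mathsf S\le W$, where $W\ge2$. A Euclidean ball of radius $r>0$ contains at most $2^\Gamma$ points of $V$ at mutual distances at least $r/2$, where $\Gamma=CW\log W$.*

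*Proof.* Take $U\ge2$ such points. By the Johnson–Lindenstrauss lemma [7], a linear map into $\mathbb R^k$, with $k\le C\log U$, preserves their mutual distances within a factor two. Their images have diameter at most $4r$, and any two differ by at least $r/(4\sqrt k)$ in some coordinate. They are thus separated by at most $Ck^{3/2}$ axis-parallel hyperplanes, which we choose to avoid all the images.

Apply Lemma 5 and Proposition 1, repeating hyperplanes if there are fewer than $W$. This gives
$$
U\le W^{CW}\big(C(k^{3/2}+W)\big)^W .
$$
So $\tau=(\log U)/W$ satisfies $\tau\le C\log W+C\log(2+W\tau)$, which implies $\tau\lesssim\log W$. ∎

**Lemma 10.** *Let $V'$ be a subset of a translate of $V$, with $\boldsymbol 0\in V'$. Let $(Z_{\boldsymbol v})_{\boldsymbol v\in V'}$ be a centered process with continuous paths and $Z_{\boldsymbol 0}=0$. Suppose that $Z_{\boldsymbol v}-Z_{\boldsymbol v'}$ has sub-Gaussian norm at most $C\|\boldsymbol v-\boldsymbol v'\|_2$. Then*
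$$
\mathbb E\sup_{\boldsymbol v\in V'}\big(Z_{\boldsymbol v}-\|\boldsymbol v\|_2^2\big)\lesssim\Gamma .
$$

*Proof.* Iterating Lemma 9 covers the part of $V'$ in a ball of radius $r$ by $2^{j\Gamma}$ balls of radius $2^{-j}r$. Dudley's tail inequality [17, Theorem 8.1.6] then gives, for $t\ge0$,
$$
\mathbb P\Big(\sup_{\|\boldsymbol v\|_2\le r}Z_{\boldsymbol v}>Cr(\sqrt\Gamma+t)\Big)\le2e^{-t^2}.
$$
If the supremum in the lemma exceeds $\tau>0$, then for some $j\ge0$ the supremum of $Z_{\boldsymbol v}$ over $\|\boldsymbol v\|_2\le2^j\sqrt\tau$ exceeds $4^{j-1}\tau$. When $\tau$ is at least a large multiple of $\Gamma$, this has probability at most $\sum_{j\ge0}2e^{-c4^j\tau}$. Integration in $\tau$ finishes the proof. ∎

*Proof of Theorem 3.* Let $W$ be the cost bound, so that $\mathsf S\le W$ in every case. By Theorem 1, some $\varphi_0\in\mathcal F$ satisfies $|\varphi_0-f_0|\le1/n$. For $\varphi\in\mathcal F$, put $v_i=(\varphi-\varphi_0)(\boldsymbol X_i)$. Let $\widehat{\boldsymbol v}$ be this vector for $\widehat f_n$, and put $b_i=(f_0-\varphi_0)(\boldsymbol X_i)$.

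Comparing $\widehat f_n$ with $\varphi_0$ gives $\|\widehat{\boldsymbol v}\|_2^2\le2\langle\widehat{\boldsymbol v},\boldsymbol b+\boldsymbol\xi\rangle+1$. Since $2\langle\widehat{\boldsymbol v},\boldsymbol b\rangle\le\frac12\|\widehat{\boldsymbol v}\|_2^2+2\|\boldsymbol b\|_2^2$, it follows that
$$
\|\widehat{\boldsymbol v}\|_2^2\le8\|\boldsymbol b\|_2^2+4+\big(8\langle\widehat{\boldsymbol v},\boldsymbol\xi\rangle-\|\widehat{\boldsymbol v}\|_2^2\big).
$$
Lemma 10, applied conditionally on the inputs, yields $\mathbb E\|\widehat{\boldsymbol v}\|_2^2\lesssim\Gamma$.

To pass to the population norm, we use offset symmetrization as in [10]. Let $\boldsymbol v'$ be the vector formed from an independent copy of the inputs, and let $\varepsilon_i$ be independent random signs. Then
$$
\begin{aligned}
\mathbb E\sup_{\varphi\in\mathcal F}\big(n\|\varphi-\varphi_0\|_{L^2(\mu)}^2-3\|\boldsymbol v\|_2^2\big)
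&\le\mathbb E\sup_{\varphi\in\mathcal F}\Big(2\sum_i\big((v_i')^2-v_i^2\big)-\|\boldsymbol v'\|_2^2-\|\boldsymbol v\|_2^2\Big)\\
&\le2\,\mathbb E\sup_{\varphi\in\mathcal F}\Big(2\sum_i\varepsilon_iv_i^2-\|\boldsymbol v\|_2^2\Big)\lesssim\Gamma .
\end{aligned}
$$
Lemma 10 applies in the last step because $|v_i|\le2M+2$. Combining the two estimates gives $\mathrm{Risk}\lesssim W\log W/n$. Substituting the three values of $W$ proves the theorem. ∎

## 4 Conclusions

We have determined the optimal dense cost of approximating analytic functions for standard trains, arbitrary trains and arbitrary trees, in every dimension. For standard trains, the loss relative to polynomial approximation is unavoidable with dense cores and already occurs for a simple rational function. Sparse cores recover the exponent $d$. The resulting least squares estimators are minimax optimal up to a factor $(\log n)^{o(1)}$.

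Three questions remain. First, our bounds for sparse standard trains differ by a factor of at most $2^{C\sqrt{\log m}}$, which comes from storing digits during a change of basis. Second, for $d=1$ and arbitrary trees, our results place the sparse cost only between the orders $m$ and $m\log m$. Third, our cores may have entries exponentially large in $m$, and we do not give an efficient algorithm for least squares over the network classes. Numerically stable constructions and tractable estimators with the same costs would be valuable.
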